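# Arity-free Generalization beyond Pointwise Learning: Information-theoretic Bounds for Submodular Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

For a loss that takes $m$ of the $n$ training samples, information-theoretic bounds on the generalization gap have order $\sqrt{m\,I(W;Z)/n}$. In contrastive learning, $m$ reaches tens of thousands. We show that the factor $m$ can be removed whenever the loss is monotone and submodular in its negative samples, as the InfoNCE, hardest-negative and top-1 retrieval losses are. After an arbitrary training algorithm, we discard the test points whose influence on the training loss exceeds a random threshold, and charge the maximal loss if the anchor is discarded. For bounded losses and every $m\le n/2$, the resulting population risk exceeds the original training risk by $O(\sqrt{(I(W;Z)+1)/n})$. Nothing is assumed about the data, the scores or the temperature. For the unmodified model, the same theorem replaces $m$ by an influence measured on the training set. The rate is optimal, and the theorem fails for the larger class of fractionally subadditive losses. The proof also gives a Chernoff bound for submodular functions that needs no bounded differences.

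## 1. Introduction

Contrastive objectives compare an anchor with many negatives, all taken from one training set. Their empirical risk is therefore a U-statistic of high order $m$. Dong et al. (2024) extended information-theoretic generalization analysis (Xu & Raginsky, 2017) to such risks. Their bounds cover every bounded loss and every algorithm, but the effective sample size is $n/m$. At the CLIP batch size of $32{,}768$ (Radford et al., 2021), this loses more than four orders of magnitude.

Other analyses avoid this loss only under further assumptions. Saunshi et al. (2019), Lei et al. (2023) and Whiteley (2026) give every anchor its own independent negatives, so $n$ samples provide only $n/m$ tuples. Hieu & Ledent (2025) allow reuse, but their effective sample size still falls with the number of negatives. Li et al. (2026) treat shared negatives for bounded scores. The PAC-Bayes bound that van Elst & Ghoshdastidar (2024) derive from bounded differences has a constant of order at least $m$ at low temperature.

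The difficulty is that one point can raise the loss of almost every tuple containing it. Such points are known as hubs (Radovanović et al., 2010), and retrieval systems often suppress them using a bank of training queries (Bogolin et al., 2022). A set of hubs of mass $1/m$ has only $n/m$ expected representatives in the sample, so a learner can overfit it cheaply. The question is whether the factor $m$ has any other source, and whether the responsible points can be recognized from the same data that the learner has already overfitted. Our contributions are as follows:

- For every submodular loss and every algorithm, an explicit screen computed from the training set replaces $m$ by the number $s$ of anchor and positive points, usually one or two (Theorem 3.2). The bound has mutual information, PAC-Bayes and fast-rate forms.
- Without any screen, $m$ can be replaced by $s$ plus the largest influence of a point on the training loss (Corollary 3.3). For InfoNCE, the screened bound holds at every temperature (Corollary 3.4).
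- We prove a lower-tail inequality for submodular functions with arbitrary marginals. It is an equality for additive functions and implies the classical Chernoff bound (Theorem 3.5).
- We show that the rate is optimal and that it is unattainable in general without screening. Beyond submodular losses, the number of nats that screening can tolerate drops from order $n$ to order $\min\{n,n^2/m^2\}$ (Section 4).

## 2. Preliminaries

We write $D(\cdot\|\cdot)$ for the KL divergence and $d(\cdot\|\cdot)$ for its binary version. Logarithms are natural and all functions are measurable. For a finite multiset $S$, the multiset $S+z$ has one more copy of $z$, and $S\cap A$ keeps the elements lying in $A$. Let $\partial_zF(S)=F(S+z)-F(S)$. Throughout, *submodular* means nonnegative, monotone and submodular:

$$F\ge0,\qquad 0\le\partial_zF(S')\le\partial_zF(S)\quad\text{for }S\subseteq S',$$

whenever the terms are defined.

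### 2.1. Generalization Error

An algorithm maps $Z\sim\mu^n$ to a hypothesis $W$, and we abbreviate $I=I(W;Z)$. The loss $\ell\in[0,1]$ takes $m$ samples, where $n\ge\max\{4,2m\}$. The population risk $L(w)$ is its mean under $\mu^m$. The empirical risk $L_Z(w)$ is its average over all ordered $m$-tuples of distinct training indices. Let $L=\mathbb E L(W)$, $L_n=\mathbb E L_Z(W)$ and $\overline{\mathrm{gen}}=L-L_n$.

### 2.2. Submodular Losses

Split a tuple into a *head* $a\in\mathcal Z^s$, $s\ge1$, and a multiset $S$ of $q=m-s$ negatives. The loss is *submodular* if $S\mapsto\ell(w,a;S)$ is defined and submodular on multisets of size at most $q$, for every $w$ and $a$.

Given nonnegative pair terms $\varphi_w(a,z)$, any nonnegative, nondecreasing concave function of $\sum_{z\in S}\varphi_w(a,z)$ is submodular. So is the sum of the $j$ largest terms, and the class is closed under truncation and averaging. After truncation and scaling, it contains the following losses:

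- InfoNCE ($s=1$), and the N-pair loss with same-label negatives ignored ($s=2$);
- margin losses on the hardest negative or the $j$ hardest negatives;
- the top-1 retrieval error, and the average of the top-1 to top-$j$ errors.

Every bounded loss qualifies trivially with $s=m$.

### 2.3. Screening

For a set $A\subseteq\mathcal Z$ of accepted points, let $L(w,A)$ be the mean under $\mu^m$ of

$$\ell^A(w,a;S)=\begin{cases}\ell(w,a;S\cap A),&a\in A^s,\\ 1,&\text{otherwise.}\end{cases}$$

Thus rejection is paid for. In retrieval, $\ell^A$ bounds the ordinary error of the model that gives rejected candidates the score $-\infty$.

Let $N=\lceil n/2\rceil$ and $k=\lfloor n/(2s)\rfloor$. For $|S|\le N$, place the elements of $S$ in distinct slots out of $N$, and choose a uniformly random set $T$ of $q$ slots. With $S_T$ denoting their contents, define

$$g_a(S)=\mathbb E_T\,\ell(w,a;S_T).$$

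**The influence screen.** Given $w$, $Z$ and $\epsilon\in(0,\frac12]$, put $\lambda=\epsilon k/12$.

1. Permute $Z$ uniformly at random. Read off $k$ disjoint heads $a_1,\dots,a_k$ and $N$ further points $U_1,\dots,U_N$.
2. With $r_0=\lceil N/2\rceil$, define the *influence* of a point $z$ as
$$h(z)=\frac Nk\sum_{i=1}^k\partial_zg_{a_i}(U_{1:r_0})\in[0,q].$$
3. Draw $\xi\sim\mathrm{Exp}(1)$ and accept $A=\{z:h(z)\le N\xi/\lambda\}$.

The influence is $q$ times the average increase in loss when $z$ joins a training tuple with about $q/2$ negatives. The screen uses neither $\mu$ nor held-out data, and it is fixed before the test tuple is seen. We write $L^+(w,Z)=\mathbb E_A L(w,A)$ and $L^+=\mathbb E L^+(W,Z)$.

## 3. Arity-free Generalization Bounds

### 3.1. Generalization Bounds with Input-output MI

Our starting point is the following result.

**Theorem 3.1** (Dong et al., 2024, Theorem 3.2, for the full sample). *If $m$ divides $n$, then $|\overline{\mathrm{gen}}|\le\sqrt{mI/(2n)}$.*

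Our main theorem removes the negatives from this bound.

**Theorem 3.2.** *Let $\ell\in[0,1]$ be submodular and $\epsilon\in(0,\frac12]$. For every $\mu$ and every algorithm, the influence screen satisfies*

$$(1-\epsilon)L^+\le L_n+\frac{48\,s\,(I+1)}{\epsilon n},\qquad \mathbb E\,\mu(A^c)\le\frac{\epsilon L_n}{6s}+\frac{4I}{n}.$$

*Moreover, fix a prior $P$ and $\eta\in(0,1)$. With probability at least $1-\eta$ over $Z$, every posterior $Q$ satisfies*

$$(1-\epsilon)\,\mathbb E_{w\sim Q}L^+(w,Z)\le\mathbb E_{w\sim Q}L_Z(w)+\frac{48\,s\,\big(D(Q\|P)+\log(e/\eta)\big)}{\epsilon n}.$$

Here $L_n$ is the training risk of the original, unscreened model. Put $\Delta=48s(I+1)/n$. The choices $\epsilon=\min\{\frac12,\sqrt\Delta\}$ and $\epsilon=\min\{\frac12,\sqrt{\Delta/L_n}\}$ give, respectively,

$$L^+\le L_n+14\sqrt{\frac{s(I+1)}n},\qquad L^+\le L_n+4\sqrt{L_n\Delta}+4\Delta. \tag{1}$$

For $s=1$ these are the slow and fast rates of pointwise learning, even when every tuple contains half of the dataset. Any upper bound on $I$, such as those known for noisy gradient methods, can be substituted.

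The theorem also improves Theorem 3.1 when no screen is deployed.

**Corollary 3.3.** *Let $\ell\in[0,1]$ be submodular, and let $\Lambda=\mathbb E\,\|h\|_{L^\infty(\mu)}$, with $h$ computed from $(W,Z)$. Then*

$$\overline{\mathrm{gen}}\le4\sqrt{\frac{(12s+\Lambda)(I+1)}n}.$$

Since $\Lambda\le q$, this is always $O(\sqrt{m(I+1)/n})$. A bounded-difference argument would need to control the influence on every possible dataset. Here it is evaluated only on the training set that was drawn.

### 3.2. Generalization Bounds for InfoNCE

Let $z=(x,y)$, and let $f_w$ be any real-valued score. The InfoNCE loss is

$$\ell_{\mathrm{NCE}}=\log\Big(1+\sum_{(x',y')\in S}e^{f_w(x,y')-f_w(x,y)}\Big).$$

Put $B=\log(mn)$ and build the screen for the loss $\min\{\ell_{\mathrm{NCE}},B\}/B$. Acceptance then depends only on $y$. Given a query and $m$ candidates, predict with the softmax over the accepted candidates, or uniformly if there are none. Mix this prediction with the uniform distribution, giving the latter weight $1/n$.

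**Corollary 3.4.** *Let $L_n^{\mathrm{NCE}}$ be the expected training InfoNCE loss, and let $\Delta'=48B(I+1)/n$. For a suitable $\epsilon$, the expected population cross-entropy of this predictor is at most*

$$L_n^{\mathrm{NCE}}+4\sqrt{L_n^{\mathrm{NCE}}\Delta'}+5\Delta'.$$

Neither the temperature nor the size of the scores appears, and $m$ enters only through a logarithm.

### 3.3. Lower Tails without Bounded Differences

For a submodular $F$ of a random set with independent elements and marginals at most one, the classical Chernoff bound reads

$$\mathbb Ee^{-\lambda F}\le\exp\big(-(1-e^{-\lambda})\mathbb EF\big)$$

(Chekuri et al., 2009). The exchange argument behind Theorem 3.2 removes the assumption on marginals.

**Theorem 3.5.** *Let $X,X'$ be independent Poisson processes with the same finite intensity, and let $\xi\sim\mathrm{Exp}(1)$ be independent of both. Let $F$ be submodular with $F(S)=O(1+|S|)$. Define*

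$$R_t(X)=\mathbb E\big[F\big(X'\cap\{z:t\,\partial_zF(X)\le\xi\}\big)\,\big|\,X\big].$$

*Then for every $\lambda\ge0$,*

$$\mathbb E\exp\Big(\int_0^\lambda R_t(X)\,dt-\lambda F(X)\Big)\le1.$$

The growth condition serves only to ensure integrability. For additive $F$, a direct calculation gives equality. If all marginals are at most one, then $R_t\ge e^{-t}\mathbb EF$, and the classical bound follows by applying $F$ to the support of $X$.

## 4. Optimality and Limits

In this section a *screen* is any random function $\phi:\mathcal Z\to[0,1]$, which may depend on $W$, $Z$ and $\mu$. Each test point $z$ is kept independently with probability $\phi(z)$, and $L^+$ is defined as before.

### 4.1. Lower Bounds for Submodular Losses

**Theorem 4.1.** *In each case below, there are a distribution, a binary submodular loss and an algorithm with $I\le9I_0+1$ that have the stated property.*

*(a) If $q\ge1$ and $3\le I_0\le n/(8q)$, then $\overline{\mathrm{gen}}\ge\frac16\sqrt{qI_0/n}$.*

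*(b) If $3\le I_0\le n/(8s)$, then $L^+-L_n\ge\frac16\sqrt{sI_0/n}$ for every screen.*

By (a), no bound for the unmodified model in terms of $I$, $m$ and $n$ alone can drop the negatives. By (b), the first bound in (1) is optimal up to its constant, even among screens that know $\mu$.

### 4.2. Beyond Submodular Losses

For arbitrary losses, the known pinning argument (Raghavendra & Tan, 2012; Berta et al., 2023) gives a weaker guarantee with a screen that depends on $\mu$. Kozma & Samotij (2021) use a related argument for lower tails.

**Proposition 4.2.** *For every loss in $[0,1]$ and every algorithm with $I<\infty$, there is a random distribution $\nu$ such that*

$$\mathbb E D(\nu\|\mu)\le\frac{4I}n,\qquad d(L_n\|L_\nu)\le\frac{8m^2I}{n^2},$$

*where $L_\nu$ is the expected risk of $W$ under $\nu^m$. If the loss is nondecreasing in its negatives, some screen satisfies*

$$L^+\le L_n+s\sqrt{2I/n}+2m\sqrt I/n.$$

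The last term cannot be removed. A function is *fractionally subadditive* if it is a maximum of nonnegative additive functions. This class contains the submodular functions that vanish on the empty set, and it has comparable concentration when marginals are bounded (Vondrák, 2010). Screening separates the two classes.

**Theorem 4.3.** *Let $s=1$ and $q\ge24\sqrt n$. There are a distribution, a fractionally subadditive loss in $[0,1]$ and an algorithm with $I\le576n^2/q^2+1$ such that $L^+\ge L_n+\frac14$ for every screen.*

When $q$ is proportional to $n$, a bounded number of nats therefore causes a constant gap. For a submodular loss, the gap in the same regime is $O(n^{-1/2})$.

## 5. Conclusion

For submodular losses, the dependence of the generalization gap on the number of negatives comes from points of high influence. The training set suffices to screen them out, after which the rates of pointwise learning hold. Our main bound is one-sided, its constants are not optimized, and we report no experiments. Whether the same rate holds for $m$ arbitrarily close to $n$ remains open.

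## A. Prerequisite Definitions and Lemmas

**Lemma A.1** (Donsker–Varadhan). *For bounded $\Phi$, $\mathbb E_Q\Phi\le D(Q\|P)+\log\mathbb E_Pe^\Phi$.*

**Lemma A.2** (Klein & Young, 2015). *If $p,\gamma\in(0,\frac12]$ and $\gamma^2np\ge3$, then $\Pr[\mathrm{Bin}(n,p)\le(1-\gamma)np]\ge e^{-9\gamma^2np}$.*

The next two lemmas are the core of the paper. They replace training points by screened fresh points one at a time, in the manner of Lindeberg.

Let $F,G$ be submodular on multisets of size at most $N$, where $N=\infty$ is allowed, and let $G(S)=O(1+|S|)$. Let $\omega$ be bounded, nonnegative and nondecreasing on multisets of size less than $N$. Put

$$\psi=\omega e^{-F},\qquad A_F(S,\xi)=\{z:\partial_zF(S)\le\xi\}.$$

Let all $U_i,V_i\sim\mu$ and $\xi\sim\mathrm{Exp}(1)$ be independent. For $u\le j<N$ and $u+v\le N$, define

$$H_j(u,v)=\mathbb E\Big[\psi(U_{1:j})\,G\big(U_{1:u}+(V_{1:v}\cap A_F(U_{1:j},\xi))\big)\Big].$$

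**Lemma A.3** (Exchange). *If $u\le j\le N-2$ and $u+v<N$, then*

$$H_j(u,v+1)-H_j(u,v)\le H_{j+1}(u+1,v)-H_{j+1}(u,v).$$

*Proof.* Write $S=U_{1:j}$, $y=V_{v+1}$ and $\theta=\partial_yF(S)\ge0$. For a set $A$, let

$$C(A)=\partial_yG\big(U_{1:u}+(V_{1:v}\cap A)\big).$$

This is nonnegative, and nonincreasing in $A$. The left side of the claim equals

$$\mathbb E\big[\omega(S)e^{-F(S)}\mathbf 1\{\xi\ge\theta\}\,C(A_F(S,\xi))\big]=\mathbb E\big[\omega(S)e^{-F(S+y)}\,C(A_F(S,\xi+\theta))\big],$$

because $\xi$ is memoryless. By monotonicity of $F$,

$$\partial_zF(S)\le F(S+y+z)-F(S)=\partial_zF(S+y)+\theta,$$

so $A_F(S+y,\xi)\subseteq A_F(S,\xi+\theta)$. Also $\omega(S)\le\omega(S+y)$. The left side is therefore at most $\mathbb E[\psi(S+y)\,C(A_F(S+y,\xi))]$. The $j+1$ points of $S+y$ are exchangeable, so this equals the right side. ∎

The exchange changes the sample size by one. Summing over a window of sizes leaves only a boundary term.

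**Lemma A.4** (Window). *Suppose $G\le1$ and $1\le r<N<\infty$. Let*

$$R(S)=\mathbb E\,G(V_{1:r}\cap A_F(S,\xi)),\qquad \Sigma(K)=\sum_{j=r}^K\mathbb E\,\psi(U_{1:j}),$$

*where empty sums are zero. Then for every integer $K<N$,*

$$\sum_{j=r}^K\mathbb E\big[\psi\cdot(R-G)(U_{1:j})\big]\le2\big(\Sigma(K)-\Sigma(K-2)\big).$$

*Proof.* Let $e_j=\mathbb E\psi(U_{1:j})$, so that $0\le H_j\le e_j$. By submodularity and exchangeability, $H_j(u,v)$ is nondecreasing and concave in each argument separately. For $r-1\le j<N$, put

$$J_j=\sum_{u+v=r-1}\big[H_j(u,v+1)-H_j(u,v)\big]\ge0.$$

Let $j\le N-2$, and let $x$ be the summand indexed by $(u,v)$. Concavity in $v$ gives $(v+1)x\le e_j$. Lemma A.3 and concavity in $u$ give $(u+1)x\le e_{j+1}$. Hence $(r+1)x\le e_j+e_{j+1}$, and so $J_j\le e_j+e_{j+1}$.

For $r\le j<N$, monotonicity of $G$, telescoping, and Lemma A.3 at size $j-1$ give

$$\begin{aligned}\mathbb E\big[\psi\cdot(R-G)(U_{1:j})\big]&\le H_j(0,r)-H_j(r,0)\\&=J_j-\sum_{u+v=r-1}\big[H_j(u+1,v)-H_j(u,v)\big]\le J_j-J_{j-1}.\end{aligned}$$

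The term $j=K$ of the claimed sum is at most $e_K$, which settles $K\le r$. If $K>r$, the other terms sum to at most $J_{K-1}\le e_{K-1}+e_K$. ∎

## B. Omitted Proofs in Section 3

### B.1. Proof of Theorem 3.2

Fix $w$. We prove that

$$\mathbb E_Z\exp\Big(\lambda\big[(1-\epsilon)L^+(w,Z)-L_Z(w)\big]\Big)\le e. \tag{2}$$

Set

$$\delta=\epsilon/12,\qquad c=1-e^{-\delta},\qquad b=\lceil8\delta k\rceil,\qquad r=N-b.$$

Then $\lambda=\delta k$ and $sk\le N$. Since $8\delta k\le N/3\le\lfloor N/2\rfloor$, we have $r_0\le r<N$. The heads $a_i\sim\mu^s$ and the points $U_j\sim\mu$ are all independent.

Each $g_a$ is submodular. Indeed, for $S\subseteq S'$, use the same placement for both and put $z$ in a slot that $S'$ leaves empty. The required inequalities then hold for each $T$. Hence $G=\mathbb E_{a\sim\mu^s}\,g_a$ and $F_i=\delta\sum_{l\le i}g_{a_l}$ are submodular. The influence screen is exactly $A=A_{F_k}(U_{1:r_0},\xi)$.

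**Step 1: reveal the heads one at a time.** Define

$$R_i(S)=\mathbb E_{V,\xi}\,G\big(V_{1:r}\cap A_{F_i}(S,\xi)\big),\qquad \omega_i=\prod_{l=0}^{i-1}(1+cR_l),\qquad\psi_i=\omega_ie^{-F_i}.$$

The set $A_{F_i}(S,\xi)$ grows with $S$ and shrinks with $i$. So $R_i(S)$ is nondecreasing in $S$ and nonincreasing in $i$. In particular, $\omega_i$ is nondecreasing in $S$.

As in Catoni (2007), we use $e^{-\delta x}\le1-cx$ on $[0,1]$. Pointwise in $S$,

$$\mathbb E_{a_{i+1}}\psi_{i+1}\le\psi_i(1+cR_i)(1-cG)\le\psi_i\big(1+c(R_i-G)\big).$$

Let $\Sigma_i(K)=\sum_{j=r}^K\mathbb E\psi_i(U_{1:j})$, where the expectation includes the heads. Applying Lemma A.4 conditionally on $a_{1:i}$ gives, for all integers $K<N$,

$$\Sigma_{i+1}(K)\le(1+2c)\Sigma_i(K)-2c\,\Sigma_i(K-2). \tag{3}$$

**Step 2: solve the recursion.** Let $p=2c/(1+2c)$. Let $\Gamma_1,\dots,\Gamma_k$ be independent with $\Pr[\Gamma_i=l]=(1-p)p^l$ for $l\ge0$, so that $\mathbb E\Gamma_i=2c$. By (3),

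$$\mathbb E\,\Sigma_{i+1}(K-2\Gamma_{i+1})\le\sum_{l\ge0}\big[p^l\Sigma_i(K-2l)-p^{l+1}\Sigma_i(K-2l-2)\big]=\Sigma_i(K).$$

Iterating and using $\psi_0=1$, we obtain

$$\mathbb E\,\Sigma_k\Big(N-1-2\sum_{i=1}^k\Gamma_i\Big)\le\Sigma_0(N-1)=b.$$

Put

$$\Theta=\mathbb E\Big[\big(1+cR_k(U_{1:r_0})\big)^ke^{-F_k(U_{1:N})}\Big].$$

The monotonicity properties in Step 1 give $\mathbb E\psi_k(U_{1:j})\ge\Theta$ for $r\le j<N$. Thus $\Sigma_k(K)\ge(K-r+1)\Theta$ for every integer $K<N$, and so $(b-4ck)\Theta\le b$. Since $b\ge8ck$, we conclude that $\Theta\le2$.

**Step 3: pass to $q$ fresh negatives.** Let $\mathcal R=\mathbb E_{\xi,a,V}\,\ell(w,a;V_{1:q}\cap A)$, with $a\sim\mu^s$ fresh. The function $v\mapsto\mathbb E_{\xi,V}G(V_{1:v}\cap A)$ is nonnegative and concave, and it equals $\mathcal R$ at $v=N$. Therefore $R_k(U_{1:r_0})\ge(r/N)\mathcal R$.

For $x\in[0,1]$ we have $\log(1+cx)\ge x\log(1+c)\ge x\delta(1-\delta)$. With $\kappa=(1-\delta)r/N$, Step 2 gives

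$$\mathbb E\exp\big(\lambda\kappa\mathcal R-F_k(U_{1:N})\big)\le2. \tag{4}$$

**Step 4: bound the rejected mass.** Let

$$\beta_j=\int\big(1-e^{-\partial_zF_k(U_{1:j})}\big)\,d\mu(z).$$

This is nonincreasing in $j$, and $\beta:=\beta_{r_0}=\mathbb E_\xi\,\mu(A^c)$. Given the heads and $U_{1:j}$, the variable $\exp(-\partial_{U_{j+1}}F_k(U_{1:j}))$ has mean $1-\beta_j\le e^{-\beta_j}$. So $\exp(\sum_{l<j}\beta_l-F_k(U_{1:j}))$ is a supermartingale with initial value at most one. Evaluating it at $j=r_0$ yields

$$\mathbb E\exp\big(r_0\beta-F_k(U_{1:N})\big)\le1. \tag{5}$$

**Step 5: combine.** Apply Hölder's inequality to (4) and (5), with weights $1/(1+2\delta)$ and $2\delta/(1+2\delta)$. We have $2\delta r_0\ge s\lambda$ and $\mathbb E_\xi L(w,A)\le\mathcal R+s\beta$. Hence

$$\mathbb E\exp\Big(\frac{\lambda\kappa}{1+2\delta}\,\mathbb E_\xi L(w,A)-F_k(U_{1:N})\Big)\le2.$$

Since $r/N\ge1-8\delta-2/n$, we have $\kappa/(1+2\delta)\ge1-\epsilon-2/n$. Moreover $2\lambda/n\le\delta$ and $2e^\delta\le e$. Given $Z$, the average of $F_k(U_{1:N})$ over the permutation is $\lambda L_Z(w)$. Jensen's inequality over the permutation now proves (2).

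Integrate (2) over $w\sim P_W$ and apply Lemma A.1 to $P_{W,Z}$ and $P_WP_Z$. As $\lambda\ge\epsilon n/(48s)$, this proves the first claim.

The same steps applied to (5) give $r_0\,\mathbb E\mu(A^c)\le\lambda L_n+I$. The second claim follows from $r_0\ge\max\{sk/2,n/4\}$.

For the PAC-Bayes claim, integrate (2) over $w\sim P$, apply Markov's inequality in $Z$, and then apply Lemma A.1 to $Q$ and $P$. ∎

### B.2. Proof of Corollary 3.3

Given $h$, the screen accepts $\mu$-almost every point with probability

$$\exp(-\lambda\|h\|_\infty/N)\ge1-\frac{\epsilon\|h\|_\infty}{12s}.$$

On this event $L(W,A)=L(W)$. Thus $L^+\ge L-\epsilon\Lambda/(12s)$, and Theorem 3.2 gives

$$\overline{\mathrm{gen}}\le\epsilon\Big(1+\frac\Lambda{12s}\Big)+\frac{48s(I+1)}{\epsilon n}.$$

The quantity $\Lambda$ does not depend on $\epsilon$, and minimizing over $\epsilon$ gives the claim. If the minimizer exceeds $\frac12$, the claimed bound exceeds one and is trivial. ∎

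### B.3. Proof of Corollary 3.4

The predictor gives every candidate probability at least $1/(mn)$, so its cross-entropy never exceeds $B$. If the positive is accepted, the cross-entropy is also at most the InfoNCE loss on the accepted negatives plus $\log\frac n{n-1}\le\Delta'$. Its mean is therefore at most $BL^+ +\Delta'$. Apply the second bound in (1), using $BL_n\le L_n^{\mathrm{NCE}}$. ∎

### B.4. Proof of Theorem 3.5

Write the intensity as $\rho\mu$ and fix $\lambda$. Use Lemma A.3 with $N=\infty$, with $\lambda F$ in place of $F$, with $G=F$, and with $\omega=\exp\int_0^\lambda R_t\,dt$. This $\omega$ is nondecreasing, and it is bounded because $R_t\le\mathbb EF(X)$.

For $\tau\in[0,1]$, let $u,u',v$ be independent Poisson variables with means $\rho\tau$, $\rho(1-\tau)$ and $\rho(1-\tau)$. Put $j=u+u'$. Differentiating in the three means gives

$$\frac d{d\tau}\mathbb EH_j(u,v)=\rho\,\mathbb E\big[H_{j+1}(u+1,v)-H_{j+1}(u,v)-H_j(u,v+1)+H_j(u,v)\big]\ge0.$$

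Comparing $\tau=0$ with $\tau=1$ yields $\mathbb E[\psi(X)(R_\lambda(X)-F(X))]\le0$. This is the derivative in $\lambda$ of the expectation in the theorem, which equals one at $\lambda=0$. Linear growth of $F$ justifies both differentiations. ∎

## C. Omitted Proofs in Section 4

We use the fact that a geometric variable with success probability $\pi$ has entropy at most $\log(1/\pi)+1$.

### C.1. Proof of Theorem 4.1

Let $t=q$ in case (a) and $t=s$ in case (b). Put $p=1/(2t)$ and $\gamma=\sqrt{2tI_0/n}\le\frac12$. Let $z\in\{0,1\}^{\mathbb N}$ have independent $\mathrm{Bernoulli}(p)$ coordinates. A hypothesis is a coordinate $w$. The loss is $\max_{z\in S}z(w)$ in case (a), with an empty maximum equal to zero, and $\max_{z\in a}z(w)$ in case (b). Both losses are submodular, and $L=1-(1-p)^t$.

Let $W$ be the first coordinate in which the training set has at most $(1-\gamma)np$ ones. Lemma A.2 gives $I\le H(W)\le9I_0+1$. Since $t/n=\gamma^2/(2I_0)\le\gamma/12$,

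$$1-L_Z(W)\ge\Big(1-\frac{(1-\gamma)np}{n-t}\Big)^t\ge\Big(1-p+\frac{p\gamma}2\Big)^t.$$

It follows that

$$L-L_n\ge t(1-p)^{t-1}\frac{p\gamma}2\ge\frac\gamma8\ge\frac16\sqrt{\frac{tI_0}n}.$$

In case (b) the loss ignores the negatives, so every screen has $L^+\ge L$. ∎

### C.2. Proof of Proposition 4.2

Permute the sample at random, so that it is exchangeable given $W$. This does not increase $I$. The numbers $\iota_j=I(W,Z_{1:j};Z_{j+1})$, $0\le j<n$, are nondecreasing and sum to at most $I$. Hence $\iota_j\le4I/n$ for $j\le3n/4$.

Draw $t$ uniformly from $\{0,\dots,\lceil n/4\rceil-1\}$ and let $\nu=P_{Z_{t+1}|W,Z_{1:t}}$. Then $\mathbb ED(\nu\|\mu)=\mathbb E\iota_t\le4I/n$. By the chain rule and telescoping in $t$,

$$\mathbb E\,D\big(P_{Z_{t+1:t+m}|W,Z_{1:t}}\,\big\|\,\nu^m\big)=\sum_{j=0}^{m-1}\mathbb E(\iota_{t+j}-\iota_t)\le\sum_{j=0}^{m-1}\frac{4j}n\cdot\frac{4I}n\le\frac{8m^2I}{n^2}.$$

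Data processing gives the bound on $d(L_n\|L_\nu)$.

For a nondecreasing loss, take $\phi=\min\{1,d\nu/d\mu\}$. Each test point can be coupled with a draw from $\nu$ that equals it whenever it is kept. Therefore $L^+\le L_\nu+s\,\mathbb E\,\mathrm{TV}(\nu,\mu)$. Pinsker's inequality, applied to both terms, finishes the proof. ∎

### C.3. Proof of Theorem 4.3

Let $M=\lfloor q(q-1)/256\rfloor$, so that $M\ge2n$ and $M\ge q^2/576$. Let $z\in[M]^{\mathbb N}$ have independent uniform coordinates, and call $z(w)$ the color of $z$. Define the loss to be $0$ if $S$ is empty, $1$ if two elements of $S$ share a color, and $\frac12$ otherwise. Sampled points are almost surely distinct. On such sets the loss is the maximum of $|S\cap P|/2$ over monochromatic sets $P$ of size at most two, so it is fractionally subadditive.

Let $W$ be the first coordinate in which the training points have distinct colors. Each coordinate succeeds with probability $\prod_{j<n}(1-j/M)\ge e^{-n^2/M}$. Thus $I\le576n^2/q^2+1$ and $L_n=\frac12$.

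Fix $W$ and a screen. If the screen keeps mass at most $\frac14$, the head is rejected with probability at least $\frac34$. Otherwise, let $p_i\le1/M$ be the kept mass of color $i$, so that $\sum_ip_i^2\ge1/(16M)$. The number $Y$ of pairs of kept negatives with equal color satisfies

$$\mathbb EY=\binom q2\sum_ip_i^2\ge8,\qquad\operatorname{Var}Y\le\Big(1+\frac{2q}M\Big)\mathbb EY\le2\,\mathbb EY.$$

Chebyshev's inequality gives $\Pr[Y=0]\le\frac14$. In both cases the screened loss equals one with probability at least $\frac34$, so $L^+\ge L_n+\frac14$. ∎
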